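# Sparse random Hamiltonians with Gaussian couplings have a classically easy bulk spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Dalzell, Berta, Brandão and Tropp proposed a candidate for average-case quantum advantage. Given a sum of $m=\mathrm{Poly}(n)$ random Pauli strings on $n$ qubits, count its eigenvalues in an inverse-polynomial window around zero, to inverse-polynomial relative error. Phase estimation does this efficiently. Known classical expansions have limited energy resolution, whereas the task allows any polynomial resolution after $m$ is fixed.

We show that the task is classically easy when the couplings are Gaussian, or are signs perturbed by Gaussian noise of variance at least $m^{-\gamma}$ for a small absolute constant $\gamma$. For every fixed $K$, a deterministic algorithm computes the fraction of eigenvalues in any bulk interval to error $m^{-K}$, in time $O(nm^{O(K)})$, on all but an $m^{-K}$ fraction of instances. We require only $m\to\infty$ and $\log m=o(n)$. The main ingredient is a proof that the bulk density of states of a single instance is smooth, to every polynomial accuracy, on every polynomial scale. Exact $\pm1$ couplings and the spectral edges are not covered.

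## I. Introduction

Is the spectrum of a typical strongly interacting Hamiltonian hard to compute? Worst-case complexity says little about this, and few random models can be analyzed. Chen et al. [1] introduced a useful one, the sum of $m$ random Pauli strings. Its spectrum is close to a semicircle, and its low-energy states are easy to prepare although they need large circuits.

A classical algorithm can also output the semicircle. Any advantage must therefore come from the deviations of an instance from that law. This led [1, Section V] to ask:

> *For some $m=\mathrm{Poly}(n)$ and some inverse polynomials $\delta,\epsilon$, is it classically hard to count the eigenvalues in $[-\delta,\delta]$ to relative error $\epsilon$?*

The order of quantifiers makes the question difficult. Once $m$ is fixed, a quantum computer can take $\delta=m^{-100}$ and evolve for time $m^{100}$. The corresponding moments contain each Pauli string many times, and expansions in $1/m$ give no control. A negative answer must exclude hidden spectral structure on all of these scales.

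We give a negative answer when the couplings have a Gaussian component, even a polynomially small one. The results are in Section II and the strategy in Section III. Section IV states the random matrix theorem behind them, and Section V discusses what remains open. The appendices contain the proofs.

### A. Related models

- **The Pauli string ensemble.** The comparison with the Gaussian Unitary Ens (GUE) in [1] reaches a fixed power of $1/m$; see also [3] for the extreme eigenvalues. The closest result to ours is by Ding, King and Schuster [2]. For $\pm1$ couplings and $m=\Omega(n^3)$, they compute spectral amplitudes, thermal values and correlation functions classically, at times and inverse temperatures $o(n/\log n)$. Their algorithm is faster than ours and treats more observables, but its energy resolution is about $1/n$.
- **The Sachdev–Ye–Kitaev model.** Benigni and Cipolloni [4] prove a local law with an expansion to every order. For fixed interaction order, it holds down to about the inverse square root of the number of fermions.
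- **Wigner matrices.** Local laws hold almost down to the level spacing [5]. Their proofs use independent matrix entries, while our model has only polylogarithmically many random parameters in the dimension.

## II. Main results

Let $N=2^n$, let $\tau$ be the normalized trace, and let $\nu$ be the uniform law on signed Pauli strings. We study
$$H=\frac1{\sqrt m}\sum_{j=1}^mJ_j\sigma_j,\qquad \sigma_j\sim\nu,\qquad J_j=J_j^0+\varsigma g_j,\qquad g_j\sim\mathcal N(0,1). \tag{1}$$
All random variables are independent, and the $J_j^0$ are deterministic. For a sufficiently small absolute constant $\gamma>0$, we assume
$$m\to\infty,\quad \log m=o(n),\quad m^{-\gamma}\le\varsigma^2\le1,\quad \max_j|J_j^0|\le m^{o(1)},\quad \varsigma^2+\frac1m\sum_j(J_j^0)^2\to1. \tag{2}$$
The choice $J^0=0$, $\varsigma=1$ gives Gaussian couplings. The choice $J^0_j=1$, $\varsigma^2=m^{-\gamma}$ gives the ensemble of [1] with vanishing noise. Write $\mathsf N(y)$ for the fraction of eigenvalues that are at most $y$.

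**Theorem II.1 (The bulk density of states is classically easy).** *Assume (2), and fix $K\ge1$ and $\rho<2$. There is a deterministic classical algorithm, running in time $O(nm^{CK})$ with $C$ absolute, with the following property. For large $m$, with probability at least $1-m^{-K}$ over $H$, it returns $\mathsf N(y)$ within $m^{-K}$ for every $y\in[-\rho,\rho]$.*

The algorithm rests on a structural theorem. Let $G(z)=(H-z)^{-1}$, and let $\mathsf s$ be the Stieltjes transform of the semicircle law on $[-2,2]$.

**Theorem II.2 (No structure on polynomial scales).** *Assume (2), and fix $K\ge1$ and $\rho<2$. There is an integer $p\ge1$ such that, for large $m$ and with probability at least $1-m^{-K}$, uniformly in $|E|\le\rho$,*
$$\tau G(E+i\eta)=\mathsf s(E+i\eta)+o(1)\qquad\text{for }\eta\ge m^{-K}, \tag{3}$$
$$|\eta^p\,\partial_z^p\tau G(E+i\eta)|\le m^{-K}\qquad\text{for }m^{-K}\le\eta\le m^{-3\gamma}. \tag{4}$$

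The local law (3) alone would leave room for inverse-polynomial ripples, which a quantum computer could measure. Estimate (4) rules them out.

**Corollary II.3.** *Assume (2), and fix $K\ge1$, $\rho<2$ and $\chi\in C_c^\infty(-2,2)$. For large $m$, with probability at least $1-m^{-K}$, the following can be computed classically in time $O(nm^{CK})$:*

1. *the number of eigenvalues in $[-\delta,\delta]$, to relative error $m^{-K}$, for $m^{-K}\le\delta\le\rho$;*
2. *the filtered amplitude $\tau(\chi(H)e^{-iHT})$, to error $m^{-K}$, for $|T|\le m^K$;*
3. *the values $\tau(1_I(H)\sigma_j)$, to error $m^{-K}$, for all $j$ and all intervals $I\subset[-\rho,\rho]$.*

Three features deserve comment.

- **The precision is independent of the sparsity.** Item 1 answers the question of [1], for couplings as in (2), for every $m=n^{\Theta(1)}$ and all inverse polynomials $\delta,\epsilon$. It allows $m\ll n$.
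- **The output depends on the instance.** The algorithm reproduces the deviations from the semicircle to the stated accuracy. It only examines clusters of $O(K)$ terms of $H$.
- **The model has one energy scale.** All couplings have comparable variance, and no dense or finely tuned perturbation is added.

## III. Proof ideas

Above the scale $m^{-3\gamma}$, a cluster expansion around the GUE computes $\tau G$ to any polynomial accuracy. Below that scale, (4) says that Taylor extrapolation is equally accurate. The work lies in proving (4).

Split the Gaussian couplings into finitely many increments of decreasing variance. One step has the form
$$H_0\longmapsto H_0+\sqrt t\,V,\qquad V=\frac1{\sqrt m}\sum_jh_j\sigma_j,\qquad h_j\sim\mathcal N(0,1).$$
If $V$ were a GUE matrix, this step would erase the spectral structure below scale $t$. But $V$ uses the same strings as $H_0$. We cannot resample a string, because that changes $H_0$ by far more than the scale under study.

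We therefore fix the strings and expand in the difference $\Theta$ between their empirical law and $\nu$. The induction hypothesis says that every occurrence of $\Theta$ in a product of resolvent traces gains a power of $m$. Two estimates carry it to the next scale.

1. A GUE increment preserves the hypothesis with no polynomial loss.
2. The true increment preserves it with a polynomial loss. To prove this, we write $V$ as a creation operator plus an annihilation operator and reorder them. Each error then has a small factor that depends only on $H_0$.

Iterating the second estimate would use up the gain after a bounded number of steps. We use it only for the remainder of a high-order Taylor expansion around the GUE increment. The first estimate controls all the explicit terms, so nothing is lost from one step to the next.

## IV. New results in random matrix theory

A quantity is *tempered* if its size is at most $m^{O(1)}$, and *negligible* if it is $O(m^{-K})$ for every $K$. An event is *overwhelming* if its complement has negligible probability. We write $a\prec b$ if $|a|\le m^\epsilon b$ for every fixed $\epsilon>0$ and large $m$. Set
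$$\Lambda=m^{5\gamma},\qquad\kappa=m^{-1/4}.$$

Fix the strings $\sigma_j$. Let $\mu$ be their empirical law and let $\Theta=\mu-\nu$. A *centering* is a tempered matrix $R\ge0$ with $\tau R=1$. It defines $x^\circ=x-\tau(Rx)$.

**Definition IV.1 (Diagrams).** A *chain* with $k\ge0$ letters is
$$b^{k/2}\,\tau\big(G(z_0)x_1^\circ G(z_1)\cdots x_k^\circ G(z_k)\big),\qquad b=\min_i|\mathrm{Im}\,z_i|.$$
A *diagram* is a product of chains whose letters are Pauli-valued variables, with each variable integrated against $\mu$, $\nu$ or $\Theta$. A variable may occur any positive number of times. The *length* is the total number of letters. The *rank* is the number of $\Theta$-variables.

**Definition IV.2 (Regularity).** Let
$$\Gamma_A(E,\eta)=\{z\notin\mathbb R:\ A|\mathrm{Im}\,z|\ge\eta+|\mathrm{Re}\,z-E|\}.$$
A tempered sequence of Hermitian matrices is *$(E,\eta)$-regular* if, for some centering and every fixed $A$, the following hold uniformly for spectral parameters in $\Gamma_A(E,\eta)$.

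- **(R1)** $\tau G(z)=\mathsf s(z)+o(1)$.
- **(R2)** Every fixed diagram of length $k$ and rank $r$ is $\prec\Lambda^k\kappa^r$.

**Theorem IV.3 (One step in scale).** *Fix $K$ and $\rho'<\rho<2$. Let $m^{-K}\le t\le m^{-\gamma}$ and $\eta=m^{-\gamma}t$, with $\log m=o(n)$. Suppose that the deterministic matrix $H_0$ is $(E,t)$-regular, uniformly for $|E|\le\rho$. Then $H=H_0+\sqrt t\,V$ has these properties.*

1. *With overwhelming probability, it is $(E,\eta)$-regular, uniformly for $|E|\le\rho'$.*
2. *For every $K'$ there is $p=p(K,K')$ such that, with probability $1-O(m^{-K'})$, we have $|\eta^p\partial_z^p\tau G(E+i\eta)|\le m^{-K'}$ for all $|E|\le\rho'$.*

### A. Related work

Gaussian interpolation with errors controlled by crossings underlies intrinsic freeness [6] and its extension to independent sums [7]. Those estimates lose powers of $1/\mathrm{Im}\,z$, which prevents their direct use here. A small increment of the disorder is also compared with an invariant ensemble in [8], for the Anderson model, which has one random variable per basis vector.

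Appendix B uses the method of characteristics [9] and the gain from centered observables in multi-resolvent laws [10]. Appendix C adapts the Fock space model of operator-valued semicircular variables [11] to ordinary Gaussians. Bosonic creation operators have also been used for the SYK edge [12]. Appendix E combines the Lindeberg method of [1] with Hoeffding's decomposition [13]. The idea of computing a short hierarchy of corrections to the mean appears in [2].

## V. Comments on dequantization and quantum advantage

**1. Chaos helps the classical algorithm.** Our algorithm never simulates long-time dynamics. The theorem shows that, to polynomial accuracy, long times add no information about the bulk density of states.

**2. Exact signs remain open.** The proof needs arbitrarily small changes in the couplings. Any hardness specific to exact signs must disappear under coupling noise of variance $m^{-\gamma}$.

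**3. Where could an advantage remain?** We do not treat the spectral edges, exponentially narrow windows, general dynamical correlation functions, or sampling tasks. We have not optimized $\gamma$ or $C$.

---

## Appendix A. Preliminaries

Throughout, $|E|\le\rho<2$, and all scales are bounded below by fixed powers of $1/m$. Since $\log m=o(n)$, a tempered multiple of $N^{-c}$ is negligible. Constants in $\lesssim$ may depend on all fixed data, and $A'$ denotes a larger fixed cone aperture. An unadorned $C$ in an exponent is absolute, and $\gamma$ is chosen small in terms of these constants.

Chains have tempered Lipschitz constants in their spectral parameters. They are smaller than any prescribed power of $1/m$ once a parameter exceeds a suitable power of $m$. Polynomial nets therefore make pointwise overwhelming bounds uniform. A diagonal argument puts countably many such bounds on one overwhelming event, on which we may condition.

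We normalize the GUE matrix $W$ by $\mathbb E\,W\otimes W=\int x\otimes x\,d\nu$.

**Fact A.1 (Pauli averages).** We have
$$\int xBx\,d\nu=\tau(B),\qquad\int\tau(Bx)\tau(B'x)\,d\nu=N^{-2}\tau(BB').$$
In a product of traces of tempered matrices, centering a $\nu$-variable therefore has negligible effect. Moreover, the integral is negligible in each of these cases:

- a $\nu$-variable occurs exactly twice, in different traces;
- two $\nu$-variables occur exactly twice each, in one trace, in the cyclic order $x,y,x,y$.

**Fact A.2 (Subordination [14, 15]).** Let $M(\omega)=(H_0-\omega)^{-1}$ and $0\le u\le2$. The equation
$$\omega=z+u\,\tau M(\omega) \tag{5}$$
has a unique solution in the half-plane of $z$. The function $\mathsf s_u(z)=\tau M(\omega)$ is the Stieltjes transform of a probability measure. If $1/|\mathrm{Im}\,z|$ is tempered, then $\tau(H_0+\sqrt uW-z)^{-1}=\mathsf s_u(z)+O(N^{-1/2})$, except with probability $e^{-\sqrt N}$.

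**Fact A.3 (Merging resolvents).** If $z,z'$ lie in a cone and $|\mathrm{Im}\,z|,|\mathrm{Im}\,z'|\ge b$, then $G(z)G(z')$ is an integral of resolvents $G(w)$ against a measure of mass $O(1/b)$. Here $w$ lies in a wider cone and $|\mathrm{Im}\,w|\ge b/2$. This follows from the resolvent identity if $|z-z'|\ge b/4$, and from Cauchy's formula otherwise.

**Lemma A.4.** *Suppose that $H_0$ satisfies (R1) at $(E,t)$, where $t\to0$. For $0\le u\le t$ and $z\in\Gamma_A(E,t-u)$, we have $\omega\in\Gamma_{A'}(E,t)$ and $\mathsf s_u(z)=\mathsf s(z)+o(1)$. Also, $t\,\tau(M(\omega)M(\omega'))=o(1)$ for $\omega,\omega'$ in the same half of $\Gamma_{A'}(E,t)$.*

*Proof.* Near $E$ we have $|\mathrm{Im}\,\mathsf s|\gtrsim1$. Hence a disc of radius $ct$ around $z+u\mathsf s(z)$ lies in some $\Gamma_{A'}(E,t)$. By (R1), the right side of (5) maps this disc into the concentric disc of radius $o(t)$, so it has a fixed point there. Cauchy's estimate and (R1) give $t(\tau M)'=o(1)$ on the cone. Each half of the cone is convex, which gives the last claim. ∎

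## Appendix B. A GUE increment loses nothing

Let $H_0,t,\eta$ be as in Theorem IV.3. Let $\omega_*$ solve (5) with $z=E+i\eta$ and $u=t$. Define the centering
$$R_E=|M(\omega_*)|^2\big/\tau|M(\omega_*)|^2 .$$

**Proposition B.1.** *With overwhelming probability, $H_0+\sqrt uW$ is $(E,\eta+t-u)$-regular with centering $R_E$, uniformly for $0\le u\le t$.*

*Proof.* Fact A.2 and Lemma A.4 give (R1).

**Step I: Recentering.** Changing to $R_E$ subtracts the scalar
$$\tau\big(M(\omega_*)x^\circ M(\bar\omega_*)\big)\big/\tau|M(\omega_*)|^2$$
from each letter. Since $\tau|M(\omega_*)|^2\asymp1/t$, this is $O(t^{1/2})$ times a one-letter chain. The two resolvents around the deleted letter merge at cost $O(1/b)$. The total factor is $O((t/b)^{1/2})=O(1)$. Thus $H_0$ satisfies (R2) with centering $R_E$, which we use from now on.

Call an expression a *mixture* if, up to a negligible error, it is an integral of products of chains of $H_0$ with parameters in some $\Gamma_{A'}(E,t)$. We require that each product contain each letter of the expression exactly once. The integrating measure must have mass $\prec1$ and be independent of the letters. It suffices to show that each chain of $H_0+\sqrt uW$ is a mixture.

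**Step II: The flow.** Let $W_v$ be GUE Brownian motion, and put
$$z_i(v)=z_i+(u-v)\mathsf s_u(z_i),\qquad G_i=(H_0+W_v-z_i(v))^{-1}.$$
Then $z_i(0)=\omega_i$, and $\mathsf s_v(z_i(v))$ is constant. By Lemma A.4, $z_i(v)\in\Gamma_{A'}(E,\eta+t-v)$, and $b(v):=\min_i|\mathrm{Im}\,z_i(v)|\asymp b+u-v$.

For $U=\tau(G_0x_1^\circ\cdots x_k^\circ G_k)$, Itô's formula gives the drift
$$\sum_{0\le i<j\le k}\tau(G_ix_{i+1}^\circ\cdots x_j^\circ G_j)\;\tau(G_0x_1^\circ\cdots G_iG_j\cdots x_k^\circ G_k). \tag{6}$$
The diagonal Itô terms cancel the motion of the $z_i$, up to negligible errors, by Fact A.2. The martingale part has quadratic variation $m^{O(1)}N^{-2}$. Its Gaussian tail allows a union bound over all tuples of strings and an $N^{-1}$-net of parameters. So these errors are uniformly negligible.

The term $(i,j)=(0,k)$ in (6) is linear in $U$. Its propagator from $v$ to $u$ is
$$1+(u-v)\frac{\mathsf s_u(z_0)-\mathsf s_u(z_k)}{z_0-z_k}=O\big(b(v)/b\big),$$
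where the quotient is a derivative if $z_0=z_k$. By Fact A.3, every other term is an integral, of mass $O(b(v)^{-k/2-1})$, of products of two chains with fewer than $k$ letters each.

For $k\ge2$, the chain $b^{k/2}U(u)$ is therefore a combination of its initial chain and products of shorter chains. The total mass is at most a constant times
$$\big(b/b(0)\big)^{k/2-1}+\int_0^ub^{k/2-1}b(v)^{-k/2}\,dv\lesssim\log m .$$
Induction reduces the claim to $k=1$.

**Step III: One letter.** Up to a negligible error,
$$U(u)=\frac{\tau(x^\circ M(\omega_0))-\tau(x^\circ M(\omega_1))}{z_0-z_1}=\frac{\omega_0-\omega_1}{z_0-z_1}\,U(0).$$
The ratio is $O(1)$ if $b\ge t$. It is also $O(1)$ if $z_0,z_1$ lie in the same half-plane, because it equals $(1-u\tau(M(\omega_0)M(\omega_1)))^{-1}$.

Suppose finally that $b<t$ and $\mathrm{Im}\,z_0>0>\mathrm{Im}\,z_1$. Our centering gives $\tau(x^\circ M(\omega_*))=\tau(x^\circ M(\bar\omega_*))$. Hence
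$$U(u)=\frac{\omega_0-\omega_*}{z_0-z_1}\tau\big(M(\omega_0)x^\circ M(\omega_*)\big)-\frac{\omega_1-\bar\omega_*}{z_0-z_1}\tau\big(M(\omega_1)x^\circ M(\bar\omega_*)\big).$$
At time $u$, the point $\omega_*$ corresponds to $z_*=E+i\eta+(t-u)\tau M(\omega_*)$. So
$$|\omega_0-\omega_*|\lesssim|z_0-z_*|\lesssim\mathrm{Im}\,z_0\le|z_0-z_1|,$$
and likewise for the second coefficient. Both traces are $O(t^{-1/2})$ times chains, so $b^{1/2}U(u)$ is a mixture. ∎

## Appendix C. A rough bound for the true increment

Put $L=m^{3\gamma}\Lambda^2$. In this appendix $H_0$ is deterministic, and $V^\circ=m^{-1/2}\sum_jh_j\sigma_j^\circ$.

**Proposition C.1.** *Let $m^{-K}\le\eta\le m^{-2\gamma}$ and $0\le t\le m^\gamma\eta$. Suppose that $H_0$ is $(E,\eta+t)$-regular. Let $F$ be a fixed diagram of $H_0+\sqrt tV^\circ$ with the same centering, with tempered parameters in $\Gamma_A(E,\eta)$, and with the factors $b^{k/2}$ omitted. If $F$ has length $k$ and rank $r$, then*
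$$|\mathbb EF|\lesssim m^{C_0}\,(L^C\eta^{-1/2})^k\,\kappa^r .$$
*The exponent $C_0$ may depend on the number of chains, but not on $k$ or $r$.*

Call the variables of $F$ *external*. When estimating norms, we use $|\Theta|\le\mu+\nu$ and regard each external variable as random, with law $\mu$ or $\nu$. The norm $\|B\|_q=(\mathbb E\tau|B|^q)^{1/q}$ includes expectation over them and over $h$.

We also allow rectangular arrays of matrices, with a tempered number of entries, and sum the trace over the array indices. Write $B\preceq c$ if, for each $\epsilon>0$, we have $\|B\|_q\le m^\epsilon c$ for all sufficiently large fixed $q$ and large $m$. This relation is unaffected by a tempered change in the normalization of the trace.

### 1. Weights

Set $a=L\eta$ and $u=t/a$, and define
$$\Omega=((H_0-E)^2+a^2)^{-1/4},\qquad D=a\Omega^2,\qquad \varphi(B)=\tau(\Omega^2B),\qquad Y_x=\sqrt a\,\Omega x^\circ\Omega .$$
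Write $Y_j=Y_{\sigma_j}$. For $z\in\Gamma_A(E,\eta)$, let $\omega$ solve (5) at time $t$, and put
$$\hat G=\Omega^{-1}G(z)\Omega^{-1},\qquad \hat M=\Omega^{-2}M(\omega).$$
Lemma A.4 gives $\|\hat M\|\lesssim L$. The imaginary part of (5) gives
$$u\,\varphi(\hat M^*D\hat M)=t\,\tau|M(\omega)|^2=1-\frac{\mathrm{Im}\,z}{\mathrm{Im}\,\omega}\le1-\frac1L. \tag{7}$$
By Fact A.1, up to a negligible error,
$$\int Y_xBY_x\,d\nu=D\,\varphi(B). \tag{8}$$

Consider a product of values of $\varphi$ on words in the symbols $Y_x,\hat M,\hat M^*,D$. If there are $S$ symbols and the variables are integrated as in a diagram of rank $r$, then
$$\text{the integrated product is }\prec L^{CS}\kappa^r. \tag{9}$$
Indeed, for functions $f_i$ of $H_0$,
$$\varphi(f_0Y_{x_1}f_1\cdots Y_{x_k}f_k)=a^{k/2}\,\tau(\Omega^2f_0\,x_1^\circ\,\Omega^2f_1\cdots x_k^\circ\,\Omega^2f_k).$$
Each $\Omega^2f_i$ is holomorphic between the two halves of a wide cone $\Gamma_{A'}(E,\eta+t)$. There it is $O(L^{S_i}/(a+|z-E|))$, where $S_i$ counts its symbols. Cauchy's formula on the boundary expresses it as an integral of resolvents. The part with $|z|>m^{\log m}$ is negligible, and the rest has mass $\prec L^{S_i}$. Now (R2) proves (9).

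For words in $Y$ alone, we can use the boundary of $\Gamma_4(E,a)$. This gives $Y_x\preceq\Lambda$, because $\tau B\le\|\Omega^{-2}\|\varphi(B)$ for $B\ge0$. The same bound holds for each $Y_j$, whose weight in $\mu$ is at least $1/m$.

Wick's formula and Hölder's inequality then give $\sqrt t\,\Omega V^\circ\Omega\preceq\sqrt u\Lambda\le m^{-\gamma}$. If $|z-E|\ge a$, the inverse of $\Omega^2(H_0-z)$ has norm $O(1)$. Since $\hat G$ is tempered, a sufficiently long finite Neumann expansion gives $\hat G(z)\preceq1$. For the remaining $z$, put $z_a=E+ia$ and $\hat G_a=\hat G(z_a)$. Then
$$\hat G(z)=\hat G_a+(z-z_a)\hat G_a\Omega^2\hat G_a+(z-z_a)^2\hat G_a\Omega G(z)\Omega\hat G_a .$$
Thus $\hat G\preceq L$ throughout the cone.

### 2. Blocks and defects

A *block* is a product of the symbols $Y_x,\hat M,\hat M^*,D$ and of scalars $\varphi(B')$, where $B'$ is again a block. We keep each scalar in its position, so that all letters are linearly ordered. Blocks do not depend on $h$.

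Besides external variables, our blocks contain *internal* variables. Each internal variable occurs twice in a sequence of blocks. They are introduced by *defects*, which have two forms:

- $Y_xB'Y_x$, with $x$ integrated against $\Theta$;
- $Y_k\cdots(Y_jB'Y_k)\cdots Y_j$, with $j,k$ averaged over $\{1,\dots,m\}$.

In the second form, the outer letters may lie in other blocks or other traces. The defect belongs to the block containing $Y_jB'Y_k$, and these two inner letters always lie in the same trace. Different defects use different variables.

View a block as an array. Its rows are indexed by the internal variables whose other occurrence is in an earlier block. Its columns are indexed by those whose other occurrence is in a later block. Each such open index carries a factor $m^{-1/2}$, and the other internal variables are integrated.

**Lemma C.2.** *A block with $S$ symbols and $d$ defects satisfies $B\preceq L^{CS}\kappa^{d/2}$.*

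*Proof.* Fix $q\ge2$. The quantity $\mathbb E(\varphi\otimes\mathrm{Tr})(BB^*)^q$ has the form (9), with each open index now integrated against $\mu$. Consider only the defects in the $q$ copies of $B$. There are $qd$ of them, and their variables are distinct.

A defect of the first form supplies a $\Theta$-variable. For one of the second form, write
$$\mu\otimes\mu=\Theta\otimes\mu+\nu\otimes\Theta+\nu\otimes\nu .$$
Either one of its variables joins two different traces, or all four letters lie in one trace in the cyclic order $k,j,k,j$. By Fact A.1, every term containing $\nu\otimes\nu$ is negligible. The remaining terms have rank at least $qd$. Apply (9) and take the $2q$-th root. ∎

### 3. Creation and annihilation

Moment bounds allow a matrix to be large on a subspace of negligible relative dimension. We therefore work with functions that cannot concentrate on such a subspace.

Let $\mathcal S$ be the class of smooth array-valued functions $\Psi(h)$ for which there is a constant $C_\Psi$ with
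$$\|\partial_{j_1}\cdots\partial_{j_i}\Psi\|_q=O_{i,q}\big(m^{C_\Psi}(L^2/\sqrt m)^i\big)$$
for all $i\ge0$ and $q\ge2$, uniformly in the indices. This class contains the tempered constant arrays. It is closed under products, $\partial_j$, and the Gaussian adjoint $\partial_j^*=h_j-\partial_j$. It contains $\hat G$, since $\partial_j\hat G=-\sqrt{u/m}\,\hat GY_j\hat G$.

For an operator $T$ on $\mathcal S$, write $T\preceq c$ if
$$\|T\Psi\|_2\le m^\epsilon c\,\|\Psi\|_2+\text{negligible}$$
for every $\epsilon>0$ and $\Psi\in\mathcal S$. We need two observations.

First, if an array satisfies $B\preceq c$, so does left multiplication by $B$. Split off the singular values above $m^\epsilon c$. That part has negligible $4$-norm, and Hölder's inequality applies.

Second, the gradient and its adjoint are $\preceq L^3$. If $\Psi_d$ is the Hermite component of degree $d$, then
$$\sum_dd(d-1)\cdots(d-i+1)\|\Psi_d\|_2^2=\|\nabla^i\Psi\|_2^2\lesssim m^{2C_\Psi}L^{4i}$$
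for every $i$. So the degrees above $L^6$ contribute negligibly.

Define
$$\ell=\sqrt{u/m}\sum_jY_j\partial_j^*,\qquad \Delta(B)=\ell^*B\ell-uD\varphi(B),$$
where $B$ does not depend on $h$. Then $\ell+\ell^*=\sqrt t\,\Omega V^\circ\Omega$. The relation $[\partial_j,\partial_k^*]=\delta_{jk}$ and (8) give, up to a negligible error,
$$\Delta(B)=u\int Y_xBY_x\,d\Theta+\frac um\sum_{j,k}\partial_k^*\,Y_jBY_k\,\partial_j . \tag{10}$$
Each of the two coefficient arrays is a block with one defect. By Lemma C.2 and the two observations, $\Delta(B)\preceq L^C\kappa^{1/2}$ when $B$ is a product of at most three factors $\hat M,\hat M^*,D$.

Equation (5) yields the factorization
$$\hat G^{-1}=Q\hat M^{-1}P-\Delta(\hat M),\qquad P=1+\hat M\ell,\qquad Q=1+\ell^*\hat M. \tag{11}$$

**Lemma C.3.** *For every $K'$, there are operators $\mathsf C,\mathsf A\preceq L^C$ on $\mathcal S$ that are two-sided inverses of $P,Q$, respectively, up to errors $\preceq m^{-K'}$.*

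*Proof.* Let $B=D+L^{-4}$, and let $T$ be $\hat M\ell$ or $\hat M^*\ell$. Then
$$T^*BT=\big(t\tau|M(\omega)|^2+L^{-4}u\varphi(|\hat M|^2)\big)D+\Delta(|\hat M|^2B).$$
By (7), the scalar coefficient is at most $1-1/(2L)$. The last term is $\preceq L^{-7}$ for small $\gamma$. Up to negligible errors, therefore,
$$\|B^{1/2}T\Psi\|_2\le\Big(1-\frac1{4L}\Big)\|B^{1/2}\Psi\|_2 . \tag{12}$$
This gives $\|\Psi\|_2\le L^C\|P\Psi\|_2+$ negligible. For $Q=1+T^*$, use
$$\|B^{-1/2}\Psi\|_2^2=\langle B^{-1}\Psi,Q\Psi\rangle-\langle TB^{-1}\Psi,\Psi\rangle .$$
Applying (12) to $B^{-1}\Psi$ gives the same lower bound for $Q$.

Let $G^\flat=\sum_{i<i_0}(-\hat G\Delta(\hat M))^i\hat G$. By (11), it inverts $Q\hat M^{-1}P$ on both sides, to any prescribed polynomial accuracy when $i_0$ is large. Put $\mathsf A=\hat M^{-1}PG^\flat$ and $\mathsf C=G^\flat Q\hat M^{-1}$. Then $Q\mathsf A\approx1$ and $\mathsf CP\approx1$.

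The lower bound for $Q$ turns $Q(\mathsf AQ-1)\approx0$ into $\mathsf AQ\approx1$. Hence $P\mathsf C=\hat M\mathsf AQ\hat M^{-1}\approx1$. The two lower bounds now give $\mathsf A,\mathsf C\preceq L^C$. ∎

The expansion below has finitely many steps. Their number and their tempered losses do not depend on $K'$. We take $K'$ large and write these inverses as exact.

### 4. Proof of Proposition C.1

Suppose that $F$ has $c$ chains. Its integrand is $a^{-k/2}\prod_{i\le c}\varphi(w_i)$, where each $w_i$ has the form $\hat GY\hat G\cdots Y\hat G$. By (8), up to a negligible error,
$$\prod_{i\le c}\varphi(w_i)=\frac1{\varphi(D^c)}\int\varphi\Big(\prod_{i\le c}Y_{y_i}w_iY_{y_i}\Big)\,d\nu^{\otimes c}(y).$$
The prefactor is tempered, with an exponent independent of $k$ and $r$. Add the $y_i$ to the external variables.

We expand this expression into terms
$$\mathbb E_h\,\varphi(B_0U_1B_1\cdots U_iB_i\,\mathbf 1),$$
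where the $B$'s are blocks, each *propagator* $U$ is a $\hat G$, $\mathsf A$ or $\mathsf C$, and $\mathbf 1$ is the constant identity function.

**Step I: The rules.** The factorization (11) gives
$$\hat G=\mathsf C\hat M\mathsf A+\mathsf C\hat M\mathsf A\,\Delta(\hat M)\,\hat G. \tag{13}$$
Let subscripts indicate spectral parameters. Since $\mathsf A_1-1=-\mathsf A_1\ell^*\hat M_1$ and $\mathsf C_2-1=-\hat M_2\ell\mathsf C_2$, we also have
$$\mathsf A_1B\mathsf C_2=\mathsf A_1B+B\mathsf C_2-B+u\,\mathsf A_1\varphi(\hat M_1B\hat M_2)D\,\mathsf C_2+\mathsf A_1\Delta(\hat M_1B\hat M_2)\mathsf C_2 . \tag{14}$$
For $B=D$, solve this equation for $\mathsf A_1D\mathsf C_2$. The denominator $1-t\tau(M(\omega_1)M(\omega_2))$ has modulus at least $1/L$, by (7) and Cauchy–Schwarz. Substitute the solution into (14). Every resulting term has either fewer propagators or a factor $\Delta$.

Whenever a factor $\Delta$ appears, expand it at once using (10). Its first part is a defect of the first form. In the second part, move $\partial_j$ to the far right and $\partial_k^*$ to the far left, where they give zero. The only nonzero commutators are
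$$[\partial_j,\hat G]=[\hat G,\partial_j^*]=-\sqrt{u/m}\,\hat GY_j\hat G,$$
$$[\partial_j,\mathsf C]=-\sqrt{u/m}\,\mathsf C\hat MY_j\mathsf C,\qquad[\mathsf A,\partial_k^*]=-\sqrt{u/m}\,\mathsf AY_k\hat M\mathsf A .$$
Each surviving term has a new $Y_j$ on the right, a new $Y_k$ on the left, and the factor $u^2m^{-2}\sum_{j,k}$. This is a defect of the second form.

Existing blocks are never split, and their order is preserved. Each new $\varphi$ encloses a whole block. So all earlier defects keep the form required by Lemma C.2.

**Step II: Termination.** Apply (13) whenever a $\hat G$ is present. Otherwise apply the solved form of (14) to an $\mathsf A$ whose next propagator is a $\mathsf C$. Stop when the term has $2r$ defects, or when no rule applies.

A step that creates no defect either removes a $\hat G$ or reduces the number of other propagators. A step that creates one adds $O(1)$ propagators. Each term is therefore finished after $O(k+c)$ steps, since $r\le k$. It has $O(k+c)$ symbols and propagators. Its coefficient is at most $L^{C(k+c)}$ and does not depend on the external variables. The number of terms is bounded independently of $m$.

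**Step III: The two kinds of terms.** Suppose that a term has $2r$ defects. Write its sum over internal indices as a product of block arrays and propagators. Each factor acts as the identity on the indices that pass over it. Lemmas C.2 and C.3, together with $|\mathbb E\varphi(\Psi)|\le a^{-1}\|\Psi\|_2$, bound its contribution by $a^{-1}L^{C(k+c)}\kappa^r$.

In every other finished term, no $\hat G$ remains and all $\mathsf C$'s precede all $\mathsf A$'s. Now $\mathsf A$ fixes functions that do not depend on $h$, and $\mathbb E_h\mathsf C\Psi=\mathbb E_h\Psi$. So every propagator can be deleted. Integrate the external variables against their original signed measures. The result has rank at least $r$, and (9) bounds it by $L^{C(k+c)}\kappa^r$. ∎

## Appendix D. Proof of Theorem IV.3

Fix $E$ and use the centering $R_E$. For $0\le\theta\le1$, set
$$H(\theta)=H_0+\sqrt{(1-\theta)t}\,W^\circ+\sqrt{\theta t}\,V^\circ,\qquad f(\theta)=\mathbb EF(H(\theta)).$$
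The scalar $W-W^\circ$ is negligible with overwhelming probability. Gaussian integration by parts gives
$$f^{(i)}(\theta)=\mathbb E\,\mathcal D^iF(H(\theta)),\qquad\mathcal D=\frac t2\int\partial_{x^\circ}^2\,d\Theta(x),$$
where $\partial_X$ is the derivative in the matrix direction $X$.

Let $F$ be a diagram of length $k$ and rank $r$, with tempered parameters in $\Gamma_A(E,\eta)$. Then $\mathcal D^iF$ is a finite sum of diagrams of length $k+2i$ and rank $r+i$, with coefficients $O((t/\eta)^i)$. The number of chains does not change.

Condition on $W$. By Proposition B.1, we may apply Proposition C.1 with variance $\theta t$. The exceptional event contributes negligibly, because diagrams are tempered. This gives
$$\sup_\theta|f^{(i)}(\theta)|\lesssim m^{C_1}(m^\gamma L^{2C}\kappa)^i\le m^{C_1-i/8},$$
with $C_1$ independent of $i$. Taylor's theorem yields
$$\mathbb EF(H(1))=\sum_{i<i_0}\frac1{i!}\,\mathbb E\,\mathcal D^iF(H(0))+O(m^{C_1-i_0/8}). \tag{15}$$
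We use this formula three times.

**Proof of (R2).** By Proposition B.1, the $i$-th term of (15) is $\prec\Lambda^k\kappa^r(m^\gamma\Lambda^2\kappa)^i$. For large $i_0$, it follows that $\mathbb EF(H(1))\prec\Lambda^k\kappa^r$. Since $|F|^{2q}$ is again a diagram, Markov's inequality gives (R2) with overwhelming probability.

**Proof of (R1).** Take $F=|\tau G(z)-\mathsf s_t(z)|^{2q}$, a linear combination of diagrams. At $\theta=0$, any term with an undifferentiated factor is negligible, by Fact A.2. All other terms have $i\ge q$ and are $\prec m^{-q/8}$. Hence $\tau G-\mathsf s_t\prec m^{-1/16}$ with overwhelming probability. Lemma A.4 gives (R1).

**Proof of the derivative bound.** Take $F=|\eta^p\partial_z^p\tau G(E+i\eta)|^2$. By Cauchy's formula, this is an integral of mass $O_p(1)$ of diagrams with two chains and no letters. So $C_1$ does not depend on $p$. First fix $i_0$ so that the remainder in (15) is as small as desired.

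Next consider the equation $\omega=z+t\tau(H_0+X-\omega)^{-1}$ for complex $z$ and $X$, with $|z-E|\le c't$ and $\|X\|\le t^3$. On a disc of radius $ct$ around $E+t\mathsf s(E+i0)$, the perturbation $X$ changes the trace by $O(t)$. As in Lemma A.4, the right side is a contraction of this disc if $c'$ is small. Thus $\mathsf s_t(z;H_0+X)$ has a bounded holomorphic extension to this set of $(z,X)$. Cauchy's estimate gives, at $z=E+i\eta$ and $X=0$,
$$|\eta^p\partial_z^p\,\partial_{x_1^\circ}\cdots\partial_{x_j^\circ}\mathsf s_t|\lesssim m^{-\gamma p}\,t^{-3j}.$$

The same bound holds for $\tau G$ at $H(0)$, up to a negligible error. Indeed, for Hermitian $X$ the two functions agree up to negligible errors, by Fact A.2. Both have tempered derivatives of every order, so finite differences transfer the agreement to derivatives.

Each explicit term of (15) is therefore $O(m^{-2\gamma p}t^{-6i_0})$. Choosing $p$ large makes $\mathbb EF(H(1))$ smaller than any prescribed power of $1/m$.

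**Removing the centering.** We have $H=H(1)+\xi(E)$, where $\xi(E)=\sqrt t\,\tau(R_EV)$ is a centered Gaussian of variance at most $t$. The map $E\mapsto R_E$ has a tempered Lipschitz constant. A polynomial net, of size independent of $p$, makes the preceding bounds uniform in $|E|\le\rho$. It also gives $\sup_E|\xi(E)|=o(1)$ with overwhelming probability.

The bounds for $H(1)$ at $E$ are bounds for $H$ at $E+\xi(E)$. By continuity, these points cover $[-\rho',\rho']$. ∎

## Appendix E. Coarse scales

We now use the randomness of the strings. Let $H_0=\sum_jc_j\sigma_j$, where the $c_j$ are deterministic, $\max_j|c_j|\prec m^{-1/2}$, and $v=\sum_jc_j^2\to1$. Put $\eta_0=m^{-3\gamma}$, and assume $|\mathrm{Im}\,z|\gtrsim\eta_0$. For $T\subset[m]=\{1,\dots,m\}$, define
$$\psi(T)=\mathbb E_W\,\tau\Big(\sum_{j\in T}c_j\sigma_j+\Big(v-\sum_{j\in T}c_j^2\Big)^{1/2}W-z\Big)^{-1}.$$
Then $\psi([m])=\tau M(z)$. For $j\notin T$, let $d_j\psi(T)=\psi(T\cup\{j\})-\psi(T)$, and let $d_S=\prod_{j\in S}d_j$.

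**Lemma E.1 (Cluster expansion).** *For every fixed $k\ge1$,*
$$\Big\|\tau M(z)-\sum_{|S|<k}d_S\psi(\varnothing)\Big\|_{L^2}\prec\eta_0^{-5}\,(m^{-1/2}\eta_0^{-6})^{k-1}.$$
*Also, $\|\tau M(z)-\psi(\varnothing)\|_{L^q}\prec m^{-1/2}\eta_0^{-7}$ for every fixed $q$.*

*Proof.* Extend $\psi$ to coefficients $\lambda_j$ between $0$ and $c_j$, giving $W$ the variance $w=v-\sum_j\lambda_j^2$. Then
$$\partial_{\lambda_j}=\partial_{\sigma_j}-2\lambda_j\partial_w,\qquad\partial_w=\tfrac12\int\partial_x^2\,d\nu .$$
Every partial derivative of order $i$ is thus $O(\eta_0^{-2i-1})$.

Let $\mathbb E_j$ average over $\sigma_j$. At $\lambda_j=0$, the first derivative in $\lambda_j$ has the form $\tau(\sigma_jB)$, with $B$ tempered and independent of $\sigma_j$. It has $\mathbb E_j$-mean zero, and it is negligible in every $L^q$ by Fact A.1. The second derivative at $\lambda_j=0$ also has $\mathbb E_j$-mean zero. These facts persist under differentiation in the other coordinates.

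Apply Taylor's formula in each coordinate. Apart from negligible errors and one overall factor $\eta_0^{-1}$, each $d_j$ costs $O(c_j^2\eta_0^{-4})$ and each $\mathbb E_jd_j$ costs $O(|c_j|^3\eta_0^{-6})$.

Repeated telescoping shows that the error in the first claim is
$$\sum_{|S|=k}d_S\psi([\min S-1]).$$
Fix $i=\min S$ and condition on $\sigma_1,\dots,\sigma_i$. For each other $j\in S$, insert $1=\mathbb E_j+(1-\mathbb E_j)$. Once the set of indices receiving $\mathbb E_j$ is fixed, the terms are orthogonal. The $L^2$ norm is therefore
$$\prec\eta_0^{-1}\Big(\sum_ic_i^2\eta_0^{-4}\Big)\Big(\Big(\sum_jc_j^4\Big)^{1/2}\eta_0^{-4}+\sum_j|c_j|^3\eta_0^{-6}\Big)^{k-1}.$$
This proves the first claim. For the second, split $\sum_jd_j\psi([j-1])$ into its drift and martingale parts and apply Burkholder's inequality. ∎

**Lemma E.2 (Initial regularity).** *With overwhelming probability, $H_0$ is $(E,\eta_0)$-regular with centering $R=1$, uniformly for $|E|\le\rho$.*

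*Proof.* Lemma E.1 and Fact A.2 give (R1). Chains with no letters are then $O(1)$ and can be factored out. Since $\mu=\nu+\Theta$, we need only consider $\nu$-variables and $\Theta$-variables. Since $|F|^{2q}$ is a diagram, it suffices to bound expectations.

A diagram of length $k$ and rank $r$ has the form
$$m^{-r}\sum_{j_1,\dots,j_r}U(H_0;\sigma_{j_1},\dots,\sigma_{j_r}),$$
where $U$ has $\nu$-mean zero in each Pauli argument. Trivial resolvent bounds give $|U|\lesssim\eta_0^{-3k/2}\le\Lambda^k$. Each derivative in $H_0$, in a direction of unit norm, costs a further $O(\eta_0^{-1})$.

Suppose that exactly $i$ indices occur once in the tuple. There are $O(m^{(r+i)/2})$ such tuples. If $j$ occurs once, deleting $c_j\sigma_j$ from $H_0$ makes the expectation zero. We may therefore replace $U$ by its mixed difference under deletion of these $i$ terms. This difference is $\prec\Lambda^k(m^{-1/2}\eta_0^{-1})^i$. Summing gives $\Lambda^k(m^{-1/2}\eta_0^{-1})^r\le\Lambda^k\kappa^r$. ∎

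## Appendix F. Proofs of the main results

**Proof of Theorem II.2.** Fix $\eta\in[m^{-K},\eta_0]$. Let $t_i=m^{i\gamma}\eta$ for $1\le i\le i_*$, where $m^{-3\gamma}<t_{i_*}\le m^{-2\gamma}$. Then $i_*=O(K)$ and $\sum_it_i\le\varsigma^2$. We can thus realize
$$H=H_0+\sum_{i\le i_*}\sqrt{t_i}\,V_i,$$
with independent Gaussian vectors in the $V_i$ and the same strings throughout.

With overwhelming probability, the coefficients of $H_0$ satisfy the assumptions of Appendix E. Lemma E.2 makes $H_0$ regular at scale $t_{i_*}$ on an interval slightly larger than $[-\rho,\rho]$. Apply Theorem IV.3 for $i=i_*,\dots,1$, shrinking the interval a little each time.

This proves (3) on all scales above $\eta$. It proves (4) at $\eta$, with an arbitrarily large exponent for both the error and the failure probability. A polynomial net in $\eta$ completes the proof. ∎

**Proof of Theorem II.1.** Apply Theorem II.2 with exponent $K+2$, and put $\eta_1=m^{-K-2}$. By (3), the fraction of eigenvalues within $w\ge\eta_1$ of $y$ is $O(w)$. Smoothing the counting function with the Poisson kernel gives
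$$\mathsf N(y)=\frac12-\frac1\pi\int_{\eta_1}^\infty\mathrm{Re}\,\tau G(y+i\eta)\,d\eta+O(\eta_1\log m). \tag{16}$$
We have $\|H\|\le m$ with overwhelming probability, so the integral may be stopped at $m^{K+3}$.

For $\eta_1\le\eta\le\eta_0$, replace $\tau G(y+i\eta)$ by its Taylor polynomial of degree $p-1$ at $y+i\eta_0$. By (4), the error is at most
$$\int_\eta^{\eta_0}w^{p-1}|\partial_z^p\tau G(y+iw)|\,dw\lesssim m^{-K-2}\log m .$$
The Taylor coefficients are Cauchy integrals in the region $\mathrm{Im}\,z\ge\eta_0/2$. By Riemann sums, it suffices to know $\tau G$ within $m^{-CK}$ on a fixed grid of $m^{O(K)}$ points in this region.

Condition on the couplings and apply Lemma E.1 to $H$, with $k=O(K)$. Chebyshev's inequality and a union bound show that
$$\sum_{|S|<k}\ \sum_{T\subset S}(-1)^{|S\setminus T|}\,\psi(T) \tag{17}$$
has the required accuracy on the whole grid, with probability at least $1-m^{-K-1}$.

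It remains to evaluate $\psi(T)$ for $|T|<k$. By Fact A.2, up to a negligible error, it is obtained by solving (5) for $\sum_{j\in T}c_j\sigma_j$. These strings generate an algebra of dimension at most $2^k$, whose multiplication table and trace can be computed in time $O_k(n)$. Thus $\tau M(\omega)$ is an explicit rational function of bounded degree.

The right side of (5) maps the half-plane $\mathrm{Im}\,\omega>\frac12\mathrm{Im}\,z$ into the set where $\mathrm{Im}\,\omega\ge\mathrm{Im}\,z$ and $|\omega-z|\lesssim1/\mathrm{Im}\,z$. It is therefore a hyperbolic contraction, with a gap that is at least a fixed power of $\eta_0$. Polynomially many iterations with $O_K(\log m)$-bit arithmetic suffice. The total time is $O(nm^{CK})$. ∎

**Proof of Corollary II.3.** We use both theorems with a slightly larger $\rho$ and a larger exponent $O(K)$.

For item 1, apply (3) at scale $\delta/m$. It shows that the fraction of eigenvalues in $[-\delta,\delta]$ is $\gtrsim\delta$. So a sufficiently small additive error is a small relative error. The mass at the endpoints is controlled by (3) on the finest scale.

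For item 2, integrate by parts against $\mathsf N$.

For item 3, choose a smooth $f$ that vanishes at $-\infty$ and whose derivative is $1_I$ smoothed over a width $m^{-K-1}$. By (3), the smoothing changes the desired quantity by $O(m^{-K-1})$. We can compute $\tau f(H)=\int f'(1-\mathsf N)$. We can do the same for $H+\epsilon\sigma_j$ with $\epsilon=m^{-2K-2}$, because this Hamiltonian also satisfies (2). Finally,
$$\big|\tau f(H+\epsilon\sigma_j)-\tau f(H)-\epsilon\,\tau(f'(H)\sigma_j)\big|\le\epsilon^2\|f''\|_\infty .$$
Divide by $\epsilon$ and take a union bound over $j$. ∎
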